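\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Smoothed multiplicative estimates of the permanent using Gaussian embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be any real or complex $M\times M$ matrix with entries of modulus at most one. We show that after a small random perturbation of $A$, a deterministic polynomial time algorithm estimates the modulus of the permanent within a factor $\exp(O(M\log\log M))$, with high probability. The perturbation moves each entry by an arbitrarily small fixed fraction of its size plus an inverse polynomial amount. It has an independent part and a correlated multiplicative part of polylogarithmic rank. The estimate is the square root of the smallest product of variances in the Gaussian embedding of Mukerji and Yang. On non-negative matrices this quantity is the matrix scaling estimate, and on positive semidefinite matrices it is the relaxation of Anari, Gurvits, Oveis Gharan and Saberi, but our lower bound needs no positivity. For small complex noise, no polynomial time algorithm achieves the factor $e^{M/10}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, so the exponent is optimal up to $O(\log\log M)$.
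\end{abstract}

\section{Introduction}

For an $M\times M$ matrix $A=(A_{ij})$ with complex entries, the permanent is
\begin{equation}
\perm(A)=\sum_{\pi}\prod_{i=1}^{M}A_{i\pi(i)},
\end{equation}
with $\pi$ ranging over the permutations of $\{1,\ldots,M\}$. Permanents of non-negative matrices count weighted perfect matchings, and permanents of complex matrices are the amplitudes of linear optics \cite{AA}. Valiant \cite{V} proved that exact computation is $\#P$-hard. His reduction produces an integer matrix whose permanent vanishes exactly when a given formula is unsatisfiable. Hence, once negative entries are allowed, estimating $|\perm(A)|$ within any finite factor is NP-hard in the worst case.

Multiplicative estimates have therefore mostly been obtained under a positivity assumption. For non-negative matrices, Jerrum, Sinclair and Vigoda \cite{JSV} gave a randomized approximation scheme. Linial, Samorodnitsky and Wigderson \cite{LSW} obtained the factor $e^{M}$ deterministically, by combining matrix scaling with the van der Waerden bound; see \cite{GS,DJ,KLM} for improvements. For positive semidefinite matrices, Anari, Gurvits, Oveis Gharan and Saberi \cite{AGGS} obtained the factor $e^{(1+\gamma)M}$, where $\gamma$ is Euler's constant. Ebrahimnejad, Nagda and Oveis Gharan \cite{ENO} showed that the factor $e^{(\gamma-\epsilon)M}$ is NP-hard for this class. Without positivity there are approximation schemes for special inputs, such as matrices near the all-ones matrix \cite{B} and random matrices whose entries have a common nonzero mean \cite{EM,KL1}.

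For general matrices one has additive estimates. Gurvits \cite{G} achieves the error $\epsilon\|A\|^{M}$ in time polynomial in $M$ and $1/\epsilon$, where $\|A\|$ is the operator norm. Mukerji and Yang \cite{MY} realize $A$ as part of the covariance of a Gaussian field. Write $\langle\cdot\rangle$ for expectation and put
\[
B=\begin{bmatrix}0&A\\A^{*}&0\end{bmatrix}.
\]

\begin{theorem}[Mukerji and Yang]\label{thm:MY}
Suppose that $A$ is real and that $D$ is a diagonal matrix with $B+D\succeq0$. If $(X_{1},\ldots,X_{2M})$ has law $\mathcal N(0,B+D)$, then $X_{1}\cdots X_{2M}$ has mean $\perm(A)$ and variance at most $3^{M}\det D$.
\end{theorem}

They call $B+D$ a \emph{Gaussian embedding} of $A$ and propose to minimize $\det D$. They then relax the determinant to the trace and relate the resulting semidefinite program to cut norms. We return to their original program and define
\begin{equation}\label{eq:rel}
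\rel(A)=\inf\big\{\sqrt{\det D}\ :\ D\text{ diagonal},\ B+D\succeq0\big\}.
\end{equation}
One always has $|\perm(A)|\le\rel(A)\le\|A\|^{M}$. Moreover, $\rel(A)$ is the estimate of \cite{LSW} when $A$ is non-negative, and it is the estimate of \cite{AGGS} when $A$ is positive semidefinite (remark \ref{rem:special}). In general $\perm(A)$ can vanish while $\rel(A)=\|A\|^{M}$, as it does for a direct sum of $2\times2$ Hadamard matrices.

In this work we show that such cancellation is unstable. We use the framework of smoothed analysis \cite{ST}, in which an adversary chooses the input and a small random perturbation is then applied. Let $|A_{ij}|\le1$, let $\delta,\sigma\in(0,1]$, and put
\begin{equation}\label{eq:L}
L=\lceil\log(M/\sigma)\rceil,\qquad r=L^{10}.
\end{equation}
Let $g_{ia},h_{ja},\xi_{ij}$, for $1\le i,j\le M$ and $1\le a\le r$, be independent standard Gaussian variables, either all real or all complex. The perturbed matrix is
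\begin{equation}\label{eq:noise}
\widetilde A_{ij}=A_{ij}\Big(1+\frac{\delta}{r}\sum_{a=1}^{r}g_{ia}h_{ja}\Big)+\sqrt{\delta^{2}|A_{ij}|^{2}+\sigma^{2}}\;\xi_{ij}.
\end{equation}
Thus $\delta$ is the relative size of the noise and $\sigma$ is its absolute size. The case to keep in mind is a small constant $\delta$ and $\sigma=M^{-100}$. In the statements below, $C$ and $M_{0}$ are absolute constants. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $M\ge M_{0}$, let $A$ be any $M\times M$ complex matrix with $|A_{ij}|\le1$, and let $\widetilde A$ be given by \eqref{eq:noise}. With probability at least $1-M^{-10}$,
\[
\Big(\frac{\delta}{L^{C}}\Big)^{M}\rel(\widetilde A)\ \le\ |\perm(\widetilde A)|\ \le\ \rel(\widetilde A).
\]
\end{theorem}

The program \eqref{eq:rel} is convex in logarithmic coordinates, and this gives an algorithm. The algorithm sees only $\widetilde A$.

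\begin{corollary}\label{cor:alg}
Fix $\delta\in(0,1]$ and $b\ge0$, and let $\sigma=M^{-b}$. There is a deterministic polynomial time algorithm that, for every $A$ as in theorem \ref{thm:main}, estimates $|\perm(\widetilde A)|$ within a factor $\exp(O(M\log\log M))$, with probability at least $1-M^{-9}$ over the perturbation \eqref{eq:noise}.
\end{corollary}

For comparison, a Gaussian perturbation with independent entries of variance one is known to make the permanent at least about $\sqrt{M!}$; see Koehler and Leung \cite{KL2}. A bound of this kind does not depend on $A$. Already for matrices with entries $\pm1$, it leaves a gap of $\exp(\Theta(M\log M))$ between a Hadamard matrix and the all-ones matrix. Theorem \ref{thm:main} determines where in this range a given sign pattern falls. We are not aware of an earlier polynomial time estimate within a factor $M^{o(M)}$ for entrywise small perturbations of arbitrary signed matrices. Our exponent is also close to the best possible.

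\begin{theorem}\label{thm:hard}
Fix $0<\delta\le10^{-4}$, let $\sigma=1/M$, and take complex Gaussian variables in \eqref{eq:noise}. Suppose that a polynomial time algorithm estimates $|\perm(\widetilde A)|$ within a factor $e^{M/10}$ with probability at least $9/10$, for every $A$ with $|A_{ij}|\le1$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

Theorem \ref{thm:main} rests on a decomposition that involves no noise. We write $A_{S,T}$ for the submatrix with rows $S$ and columns $T$. The empty matrix has permanent $1$.

\begin{theorem}\label{thm:dec}
Let $M\ge M_{0}$, $|A_{ij}|\le1$ and $\sigma\in(0,1]$. Let $L,r$ be as in \eqref{eq:L}, and put $W_{ij}=|A_{ij}|^{2}+\sigma^{2}$. The rows and the columns of $A$ can be partitioned into possibly empty sets $S_{0},\ldots,S_{r}$ and $T_{0},\ldots,T_{r}$, with $|S_{a}|=|T_{a}|$, so that
\[
\perm(W_{S_{0},T_{0}})^{1/2}\prod_{a=1}^{r}|\perm(A_{S_{a},T_{a}})|\ \ge\ L^{-CM}\rel(A).
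\]
\end{theorem}

The first factor is the size of a permanent whose terms add as if their signs were random. The theorem says that the rest of $\rel(A)$ is carried by the permanents of a few disjoint submatrices of $A$. It also gives a second description of $\rel(A)$, analogous to the vector program in Grothendieck's inequality.

\begin{theorem}\label{thm:vec}
Let $M\ge M_{0}$, suppose that $0<\sigma\le|A_{ij}|\le1$ for all $i,j$, and let $L$ be as in \eqref{eq:L}. Then
\[
L^{-CM}\rel(A)\ \le\ \sup\big|\perm\big((A_{ij}\,x_{i}\cdot y_{j})_{ij}\big)\big|\ \le\ \rel(A),
\]
where the supremum is over complex vectors $x_{i},y_{j}$ of length at most one in any dimension.
\end{theorem}

The paper is arranged as follows. Section 2 contains the basic properties of $\rel$ and the published results that we use. In section 3 we prove theorem \ref{thm:dec} by removing one block at a time and rescaling what remains. The use of many small random steps is in the spirit of R\"odl's nibble \cite{R}. Section 4 treats the perturbed matrix and proves the remaining statements. Section 5 lists what we leave open.

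\section{Background}

We write $|x|$ for the Euclidean length of a vector, $x\cdot y=\sum_{a}x_{a}y_{a}$, and $x^{S}=\prod_{i\in S}x_{i}$. For a matrix $X$, we let $\|X\|_{p}$ be the Schatten $p$-norm, so that $\|X\|_{2}$ is the Frobenius norm and $\|X\|_{\infty}=\|X\|$. The complex form of the cut norm is
\[
\|X\|_{\infty\to1}=\max\Big\{\Big|\sum_{i,j}X_{ij}s_{i}t_{j}\Big|:\ |s_{i}|=|t_{j}|=1\Big\}.
\]
For real vectors $u,v$, we let $A(u,v)$ be the matrix with entries $e^{u_{i}}A_{ij}e^{v_{j}}$. We will use the standard inequality
\begin{equation}\label{eq:schur}
\big\|(X_{ij}\,x_{i}\cdot y_{j})_{ij}\big\|\le\|X\|\,\max_{i}|x_{i}|\,\max_{j}|y_{j}|,
\end{equation}
which holds because the matrix on the left factors through $X\otimes I$.

The first lemma is the averaging argument behind the algorithm of \cite{G}.

\begin{lemma}\label{lem:coef}
Let $Y$ be an $s\times n$ matrix with $\|Y\|\le1$. Let $\nu\in\mathbb Z_{\ge0}^{n}$ have sum $s\ge1$ and $\ell$ nonzero coordinates, and let $Y[\nu]$ be the $s\times s$ matrix containing $\nu_{j}$ copies of column $j$. Then the coefficient of $z^{\nu}$ in $\prod_{i}(Yz)_{i}$ is $\perm(Y[\nu])/\nu!$, and its modulus is at most $(\ell/s)^{s/2}\le1$. Here $\nu!=\prod_{j}\nu_{j}!$.
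\end{lemma}

\begin{proof}
The formula follows by expanding the product. Let the $z_{j}$ be independent and uniform on the unit circle when $\nu_{j}>0$, and zero otherwise. The coefficient is $\langle\bar z^{\nu}\prod_{i}(Yz)_{i}\rangle$. By the arithmetic-geometric mean inequality, $\prod_{i}|(Yz)_{i}|\le(|Yz|^{2}/s)^{s/2}\le(\ell/s)^{s/2}$.
\end{proof}

The convexity in the next lemma is well known; compare \cite{SO}.

\begin{lemma}\label{lem:rel}
Let $A\ne0$ be an $M\times M$ complex matrix.
\begin{enumerate}
\item[(a)] We have $|\perm(A)|\le\rel(A)=\inf_{u,v}\|A(u,v)\|^{M}\exp(-\sum_{i}u_{i}-\sum_{j}v_{j})$.
\item[(b)] For $1\le p\le\infty$, the function $\log\|A(u,v)\|_{p}$ is convex in $(u,v)$.
\item[(c)] If the entries of $A$ are nonzero and have rational real and imaginary parts, then $\rel(A)$ can be computed within a factor $2$ in deterministic polynomial time.
\end{enumerate}
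\end{lemma}

\begin{proof}
(a) In \eqref{eq:rel} we may restrict to invertible $D$ and write $D=\diag(e^{-2u},e^{-2v})$. Then $B+D\succeq0$ if and only if $\|A(u,v)\|\le1$. This gives the formula, since the expression in it does not change when a constant is added to $u$. Lemma \ref{lem:coef} gives $|\perm A(u,v)|\le\|A(u,v)\|^{M}$, and the inequality follows.

(b) For real $u',v'$, the function $z\mapsto A(u+zu',v+zv')$ is entire, and its Schatten norm depends only on the real part of $z$. Apply the three lines theorem.

(c) The function $f=M\log\|A(u,v)\|-\sum u_{i}-\sum v_{j}$ is convex and $O(M)$-Lipschitz. To minimize it we may assume $\max u_{i}=\max v_{j}=0$. Then
\[
f(u,v)\ge M\log\min|A_{ij}|+\sum|u_{i}|+\sum|v_{j}|,\qquad f(0,0)\le M\log(M\max|A_{ij}|).
\]
So a minimizer lies in a ball of polynomial radius, and the ellipsoid method \cite{GLS} applies.
\end{proof}

\begin{remark}\label{rem:special}
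If $A$ is doubly stochastic, then $\|A\|=1$ and $\|A(u,v)\|\ge M^{-1}\sum A_{ij}e^{u_{i}+v_{j}}$, so $\rel(A)=1$ by Jensen's inequality. Since $\rel$ and $\perm$ transform alike under positive scalings, $\rel$ is the estimate of \cite{LSW}. If $A\succeq0$, then $\|A(u,v)\|=\|A(v,u)\|$, so by (b) we may take $u=v$. Hence $\rel(A)$ is the infimum of $\det D$ over diagonal $D\succeq A$, which is the relaxation of \cite{AGGS}. We have borrowed their notation.
\end{remark}

We now state five published results. The first is Grothendieck's inequality, whose complex constant is less than $2$ \cite{H}.

\begin{lemma}\label{lem:groth}
For every complex matrix $X$ and all vectors $x_{i},y_{j}$ of length at most one, $|\sum_{i,j}X_{ij}\,x_{i}\cdot y_{j}|\le2\|X\|_{\infty\to1}$.
\end{lemma}

The second is Gurvits's form of Schrijver's inequality \cite{S,GS}.

\begin{lemma}\label{lem:bethe}
Let $\Omega$ be a non-negative square matrix, and let $Q$ be a doubly stochastic matrix that vanishes wherever $\Omega$ does. Then
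\[
\log\perm(\Omega)\ge\sum_{i,j}Q_{ij}\log\frac{\Omega_{ij}}{Q_{ij}}+\sum_{i,j}(1-Q_{ij})\log(1-Q_{ij}).
\]
\end{lemma}

A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. A random set $R$ is \emph{strongly Rayleigh} if $\langle z^{R}\rangle$ is stable. A uniformly random subset of a given size is an example \cite{BBL}. The next lemma is the bipartite case of a theorem of Heilmann and Lieb \cite{HL}.

\begin{lemma}\label{lem:HL}
If $\Omega$ is a non-negative square matrix, then $\sum_{|S|=|T|}(-1)^{|S|}\perm(\Omega_{S,T})\,z^{S^{c}}\zeta^{T^{c}}$ is stable.
\end{lemma}

The following is a consequence of Theorem 1.1 of Kyng and Song \cite{KS}. They state it for real matrices, and a Hermitian matrix can be regarded as a real symmetric matrix of twice the order.

\begin{lemma}\label{lem:KS}
Let $R$ be a strongly Rayleigh set that always has $k\ge1$ elements. Let $H_{e}\succeq0$ be $d\times d$ matrices with $\|H_{e}\|\le\kappa_{1}$ and $\|\sum_{e}H_{e}\|\le\kappa_{2}$, and put $H=\sum_{e\in R}H_{e}$. There is an absolute constant $c>0$ such that, for $0<t\le\kappa_{2}$,
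\[
P\big(\|H-\langle H\rangle\|\ge t\big)\le2d\exp\Big(-\frac{ct^{2}}{\kappa_{1}\kappa_{2}(1+\log k)}\Big).
\]
\end{lemma}

The last is the quadratic case of the inequality of Carbery and Wright \cite{CW}.

\begin{lemma}\label{lem:CW}
If $Q$ is a nonzero, non-negative polynomial of degree at most two in independent real Gaussian variables, then $P(Q\le t\langle Q\rangle)=O(\sqrt t)$, with an absolute implied constant.
\end{lemma}

\section{The Decomposition and Analysis}

In this section $A,\sigma,L$ and $W$ are as in theorem \ref{thm:dec}. Thus $M\le e^{L}$ and $e^{-2L}\le W_{ij}\le2$. All implied constants are absolute. By choosing $M_{0}$ large we may assume that $L$ exceeds any given absolute constant. We set
\[
\mu=L^{-3},\qquad\beta=L^{-8},\qquad\eta=L^{-9},\qquad K=L^{50}.
\]

\subsection{From the cut norm to a large subpermanent}

In \cite{MY} the cut norm is used to bound the error of an additive estimate from above. We need a statement in the other direction.

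\begin{lemma}\label{lem:block}
For every $\theta\in(0,1]$ there is $c(\theta)>0$ with the following property. If $Y$ is an $n\times n$ matrix with $\|Y\|\le1$ and $\|Y\|_{\infty\to1}\ge\theta n$, then there are sets $S,T$ with
\[
|S|=|T|\ge c(\theta)n,\qquad|\perm(Y_{S,T})|\ge(\theta/16)^{n}.
\]
\end{lemma}

\begin{proof}
Choose $t$ with $|t_{j}|=1$ and $\sum_{i}|(Yt)_{i}|\ge\theta n$. Let $R$ be the set of rows with $|(Yt)_{i}|\ge\theta/2$, let $s=|R|$, and let $Y_{R}$ consist of these rows. Then $\theta n/2\le\sum_{i\in R}|(Yt)_{i}|\le\sqrt{sn}$, so $s\ge\theta^{2}n/4$.

The polynomial $\prod_{i\in R}(Yz)_{i}$ has at most $4^{n}$ monomials, and its modulus at $t$ is at least $(\theta/2)^{n}$. Hence some $\nu$ satisfies
\[
|\perm(Y_{R}[\nu])|/\nu!\ge(\theta/8)^{n}.
\]
Let $T$ be the support of $\nu$. By lemma \ref{lem:coef},
\[
|T|\ge s(\theta/8)^{2n/s}\ge\tfrac14\theta^{2}(\theta/8)^{8/\theta^{2}}n.
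\]
Expanding along one copy of each column in $T$ gives
\[
\perm(Y_{R}[\nu])=\sum_{S\subseteq R,\ |S|=|T|}\perm(Y_{S,T})\,\perm(Y_{R\setminus S}[\nu-1_{T}]).
\]
There are at most $2^{n}$ terms, and by lemma \ref{lem:coef} the second factor has modulus at most $\nu!$. Therefore one of the first factors has modulus at least $(\theta/16)^{n}$.
\end{proof}

\subsection{A regularized scaling program}

Lemma \ref{lem:block} gives no control over which rows and columns it selects. We therefore replace \eqref{eq:rel} by a smoother program, whose value can be followed when rows and columns are deleted.

Let $A'$ be a square submatrix of $A$ of order $m\ge1$, and let $W'$ be the corresponding submatrix of $W$. For $u,v\in\mathbb R^{m}$ put
\[
X=A'(u,v),\qquad N_{ij}=KW'_{ij}e^{2u_{i}+2v_{j}},\qquad\psi(t)=-t+\mu t^{2}/2,
\]
and define
\begin{equation}\label{eq:F}
F(u,v)=\frac{1}{2L}\tr(XX^{*})^{L}+\frac12\sum_{i,j}N_{ij}+\sum_{i}\psi(u_{i})+\sum_{j}\psi(v_{j}).
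\end{equation}
The first term plays the role of the constraint $\|X\|\le1$. The second makes the rows and columns of $X$ short, because $K|X_{ij}|^{2}\le N_{ij}$. Both terms are convex, the first by lemma \ref{lem:rel}(b). So $F$ is $\mu$-strongly convex and has a unique minimizer. We let $\Phi(A')$ be the minimum value, and we let $\Phi$ of the empty matrix be $0$.

From now on $(u,v)$ is the minimizer, and $X$ and $N$ are evaluated there. Put
\[
a_{i}=((XX^{*})^{L})_{ii},\quad a'_{j}=((X^{*}X)^{L})_{jj},\quad q_{i}=\sum_{j}N_{ij},\quad q'_{j}=\sum_{i}N_{ij},\quad k=\sum_{i,j}N_{ij}.
\]
The gradient of $F$ vanishes, which means that
\begin{equation}\label{eq:stat}
a_{i}+q_{i}=1-\mu u_{i},\qquad a'_{j}+q'_{j}=1-\mu v_{j}.
\end{equation}

\begin{lemma}\label{lem:min}
We have $|u_{i}|,|v_{j}|\le6L$. Consequently the numbers in \eqref{eq:stat} are within $6L^{-2}$ of $1$, and
\[
\|X\|\le\|X\|_{2L}\le(2m)^{1/(2L)}\le2,\qquad|\Phi(A')|=O(Lm).
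\]
\end{lemma}

\begin{proof}
If all coordinates are set to $-2L$, then $F=O(Lm)$. Since $\psi\ge-L^{3}/2$, the first two terms of \eqref{eq:F} are $O(L^{3}m)$ at the minimizer. Hence $\|X\|^{2L}\le e^{2L}$ and $N_{ij}\le e^{2L}$. Let $u^{+}=\max u_{i}$ and $v^{+}=\max v_{j}$. From $W_{ij}\ge e^{-2L}$ we get $u^{+}+v^{+}\le2L$.

We also have $a_{i}\le\|X\|^{2L-2}(XX^{*})_{ii}\le e^{2L}q_{i}$ and $q_{i}\le2Kme^{2u_{i}+2v^{+}}$. If $u_{i}\le0$, then \eqref{eq:stat} gives $1\le a_{i}+q_{i}\le e^{4L+2u_{i}+2v^{+}}$. Thus
\begin{equation}\label{eq:low}
u_{i}\le0\quad\text{implies}\quad u_{i}\ge-v^{+}-2L.
\end{equation}
Suppose that $u^{+}>4L$. Then $v^{+}<-2L$, so every $v_{j}$ is negative, and by \eqref{eq:low} every $u_{i}$ is positive. This is impossible, because summing \eqref{eq:stat} shows that $\sum u_{i}=\sum v_{j}$. So $u^{+}\le4L$, and by symmetry $v^{+}\le4L$. Now \eqref{eq:low} and its analogue for columns give $u_{i},v_{j}\ge-6L$. The other claims follow from \eqref{eq:stat} and $\tr(XX^{*})^{L}=\sum a_{i}$.
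\end{proof}

Take a singular value decomposition $X=U_{0}\Lambda V_{0}^{*}$, and put $U=U_{0}\Lambda^{1/2}$ and $V=V_{0}\Lambda^{1/2}$. Writing $U_{i}$ and $V_{j}$ for their rows, where $1\le i,j\le m$, we have
\[
X=UV^{*},\qquad\sum_{i}U_{i}^{*}U_{i}=\sum_{j}V_{j}^{*}V_{j}=\Lambda.
\]

\begin{lemma}\label{lem:conc}
Let $\chi_{1},\ldots,\chi_{m}$ indicate whether $m$ given distinct elements belong to a strongly Rayleigh set of fixed size at most $m$. Let $0\le\omega_{i}\le2L$. With probability at least $1-e^{-L}$,
\[
\Big\|\sum_{i}\omega_{i}(\chi_{i}-\langle\chi_{i}\rangle)U_{i}^{*}U_{i}\Big\|\le\eta.
\]
The same holds with $V$ in place of $U$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $|U_{i}|^{2}=((XX^{*})^{1/2})_{ii}\le((XX^{*})_{ii})^{1/2}\le(2/K)^{1/2}$. Apply lemma \ref{lem:KS} with $\kappa_{1}=3L^{-24}$, $\kappa_{2}=4L$ and $t=\eta$. The failure probability is at most $2m\exp(-cL^{4}/24)\le e^{-L}$.
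\end{proof}

\subsection{Deleting rows and columns}

For a set $S$ of rows and a set $T$ of columns of $A'$ with $|S|=|T|$, define
\begin{equation}\label{eq:Delta}
\Delta(S,T)=\Phi(A'_{S^{c},T^{c}})-\Phi(A')-\sum_{i\in S}u_{i}-\sum_{j\in T}v_{j}.
\end{equation}
By lemma \ref{lem:min} we always have $\Delta(S,T)\ge-O(Lm)$. The next lemma gives a much better bound when the remaining rows of $U$ and $V$, after reweighting, have almost the same Gram matrices as before.

\begin{lemma}\label{lem:del}
Let $x,y\in\mathbb R^{m}$ vanish on $S$ and $T$ respectively, and take values in $[1,2L]$ elsewhere. Put $G=U^{*}\diag(x)U$ and $H=V^{*}\diag(y)V$. Suppose that $\|G-\Lambda\|\le\epsilon$ and $\|H-\Lambda\|\le\epsilon$, where $\epsilon\le L^{-7}$. Then
\[
\Delta(S,T)\ge-O\big(|S|+k+\epsilon m+\mathcal E\big),
\]
where
\[
\mathcal E=\sum_{i\notin S}\big(\log x_{i}+L|x_{i}a_{i}-a_{i}-q_{i}|\big)+\sum_{j\notin T}\big(\log y_{j}+L|y_{j}a'_{j}-a'_{j}-q'_{j}|\big).
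\]
\end{lemma}

\begin{proof}
Let $F_{0}$ be the function \eqref{eq:F} for the matrix $A'_{S^{c},T^{c}}$, with its second term omitted. We estimate the value and the gradient of $F_{0}$ at the point
\[
\hat u_{i}=u_{i}+\tfrac12\log x_{i}\quad(i\notin S),\qquad\hat v_{j}=v_{j}+\tfrac12\log y_{j}\quad(j\notin T).
\]
The scaled matrix at this point, padded with zeros, is $\hat X=\diag(x)^{1/2}X\diag(y)^{1/2}$. It satisfies
\begin{equation}\label{eq:power}
(\hat X\hat X^{*})^{L}=\diag(x)^{1/2}\,U(HG)^{L-1}HU^{*}\diag(x)^{1/2}.
\end{equation}
Put $\lambda=(2m)^{1/(2L)}$. Then $\|\Lambda\|_{2L}\le\lambda$, and $\|G-\Lambda\|_{2L}$ and $\|H-\Lambda\|_{2L}$ are at most $\epsilon\lambda$.

\emph{The value.} The trace of \eqref{eq:power} is $\tr(HG)^{L}$. By H\"older's inequality for Schatten norms,
\[
|\tr(HG)^{L}-\tr\Lambda^{2L}|\le\big((1+\epsilon)^{2L}-1\big)\lambda^{2L}=O(L\epsilon m).
\]
On $[-7L,7L]$ we have $|\psi'|\le2$ and $-\psi(t)\ge t-1$. The omitted term of $F(u,v)$ is $k/2$. Therefore
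\begin{equation}\label{eq:value}
F_{0}(\hat u,\hat v)\ge\Phi(A')+\sum_{i\in S}u_{i}+\sum_{j\in T}v_{j}-O(|S|+k+\epsilon m+\mathcal E).
\end{equation}

\emph{The gradient.} The product $(HG)^{L-1}H$ has $2L-1$ Hermitian factors and reads the same in both directions. So it equals $\Pi^{*}Z\Pi$, where $Z\in\{G,H\}$ is the middle factor and $\Pi$ is the product of the last $L-1$ factors. Put
\[
z_{i}=\Lambda^{L-1}U_{i}^{*},\qquad\hat z_{i}=\Pi U_{i}^{*},\qquad d_{i}=|\hat z_{i}-z_{i}|.
\]
Then $a_{i}=z_{i}^{*}\Lambda z_{i}$. By Jensen's inequality, $|z_{i}|^{2}=((XX^{*})^{L-1/2})_{ii}\le a_{i}^{1-1/(2L)}\le2$. Since $\|Z-\Lambda\|\le\epsilon$ and $\|Z\|\le3$, the $i$th diagonal entry of \eqref{eq:power} is
\[
x_{i}\hat z_{i}^{*}Z\hat z_{i}=x_{i}a_{i}+O\big(L(\epsilon+d_{i}+d_{i}^{2})\big).
\]
Using H\"older's inequality again, together with $\|U\|_{2L}\le\sqrt2\lambda$, we get
\begin{equation}\label{eq:d}
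\sum_{i}d_{i}^{2}=\|(\Pi-\Lambda^{L-1})U^{*}\|_{2}^{2}\le\Big(\big((1+\epsilon)^{L-1}-1\big)\lambda^{L-1}\cdot\sqrt2\lambda\Big)^{2}=O(L^{2}\epsilon^{2}m).
\end{equation}
By \eqref{eq:stat}, the partial derivative of $F_{0}$ at $(\hat u,\hat v)$ in the coordinate of row $i$ can be written as
\begin{equation}\label{eq:grad}
(x_{i}a_{i}-a_{i}-q_{i})+\tfrac{\mu}{2}\log x_{i}+O(Ld_{i}^{2})+O\big(L(\epsilon+d_{i})\big).
\end{equation}
The same estimates hold for the columns.

\emph{The minimum.} Let $(\hat u,\hat v)+t$ be the minimizer that defines $\Phi(A'_{S^{c},T^{c}})$. Lemma \ref{lem:min}, applied to both matrices, shows that every coordinate of $t$ has modulus at most $13L$. The omitted term is non-negative and $F_{0}$ is $\mu$-strongly convex, so
\[
\Phi(A'_{S^{c},T^{c}})\ge F_{0}(\hat u,\hat v)+\nabla F_{0}(\hat u,\hat v)\cdot t+\tfrac{\mu}{2}|t|^{2}.
\]
For the first three terms of \eqref{eq:grad} we use $|t_{i}|\le13L$. By \eqref{eq:d}, they contribute at least $-O(\mathcal E+L^{4}\epsilon^{2}m)$. For the last term we use $wt_{i}+\mu t_{i}^{2}/2\ge-w^{2}/(2\mu)$, valid for every real $w$. By \eqref{eq:d}, it contributes at least $-O(L^{7}\epsilon^{2}m)$. Since $L^{7}\epsilon\le1$, the lemma follows from \eqref{eq:value}.
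\end{proof}

\subsection{Finding the next block}

There are two cases, according to the total mass $k$ of $N$. When $k$ is large we round $N$ to a random matching. We use the distribution of maximum entropy type with the required marginals, a device familiar from \cite{AGM}.

\begin{proposition}\label{prop:A}
If $k\ge\eta m$, then there are nonempty sets $S,T$ of equal size with
\[
\tfrac12\log\perm(N_{S,T})+\Delta(S,T)\ge-O(|S|\log L).
\]
\end{proposition}

\begin{proof}
Put $\alpha=1-1/L$, $w_{i}=1-\alpha q_{i}$ and $w'_{j}=1-\alpha q'_{j}$. By lemma \ref{lem:min}, $w_{i}$ and $w'_{j}$ lie in $[1/(2L),1)$. For positive vectors $s,t$, consider the distribution
\[
P(S,T)=\frac{1}{\mathcal Z}\perm(N_{S,T})\,s^{S}t^{T}
\]
on pairs with $|S|=|T|$, where $\mathcal Z$ is the normalizing constant. Every pair has positive probability. The convex hull of the vectors $(1_{S},1_{T})$ consists of the points of $[0,1]^{2m}$ whose two halves have equal sums, and $(\alpha q,\alpha q')$ lies in its relative interior. Every such point is the mean of a member of this exponential family. So we can choose $s,t$ with
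\[
P(i\in S)=\alpha q_{i},\qquad P(j\in T)=\alpha q'_{j}.
\]
In particular $\langle|S|\rangle=\alpha k$.

We first bound $\langle\log\perm(N_{S,T})\rangle$. Let $\Omega_{ij}=s_{i}N_{ij}t_{j}$, and apply lemma \ref{lem:bethe} to the matrices
\[
\begin{bmatrix}\Omega&I\\I&\Omega^{\top}\end{bmatrix}\qquad\text{and}\qquad Q=\begin{bmatrix}\alpha N&\diag(w)\\\diag(w')&\alpha N^{\top}\end{bmatrix}.
\]
The permanent of the first is $\sum_{S,T}\perm(\Omega_{S,T})^{2}\le\mathcal Z^{2}$. In the diagonal blocks we use $\Omega_{ij}/(\alpha N_{ij})\ge s_{i}t_{j}$ and $(1-p)\log(1-p)\ge-p$. In the other two blocks we use $w_{i}\log(1/w_{i})\ge0$ and $\sum_{i}\alpha q_{i}\log(\alpha q_{i})\ge\alpha k\log(\alpha k/m)$, and the same for $w'$ and $q'$. This gives
\[
\log\mathcal Z-\langle\log(s^{S}t^{T})\rangle\ge-\alpha k\log\frac{em}{\alpha k}.
\]
The left side equals $\langle\log\perm(N_{S,T})\rangle$ plus the entropy of $(S,T)$. By subadditivity, this entropy is at most $2\alpha k\log(em/(\alpha k))$. Since $m/k\le L^{9}$, we conclude that
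\begin{equation}\label{eq:ent}
\langle\log\perm(N_{S,T})\rangle\ge-O(k\log L).
\end{equation}

We next bound $\langle\Delta(S,T)\rangle$. In lemma \ref{lem:HL}, replace each $\zeta_{j}$ by $-1/\zeta_{j}$ and multiply by $\prod_{j}(-\zeta_{j})$. This preserves stability and produces $\sum\perm(\Omega_{S,T})z^{S^{c}}\zeta^{T}$. Hence the disjoint union of $S^{c}$ and $T$ is a strongly Rayleigh set of size $m$. Put
\[
x_{i}=1_{\{i\notin S\}}/w_{i},\qquad y_{j}=1_{\{j\notin T\}}/w'_{j}.
\]
These variables have mean one. By lemma \ref{lem:conc}, the hypotheses of lemma \ref{lem:del} hold with $\epsilon=\eta$, except with probability at most $2e^{-L}$. The expected contribution of row $i$ to $\mathcal E$ is
\[
w_{i}\log\frac1{w_{i}}+L\,|a_{i}-w_{i}(a_{i}+q_{i})|\ \le\ q_{i}+Lq_{i}\,|\alpha(a_{i}+q_{i})-1|\ =\ O(q_{i}).
\]
The columns are treated in the same way, so $\langle\mathcal E\rangle=O(k)$. On the exceptional event we use $\Delta\ge-O(Lm)$. Therefore
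\[
\langle\Delta(S,T)\rangle\ge-O(k+\eta m+e^{-L}Lm)=-O(k).
\]

Together with \eqref{eq:ent}, this shows that for a large absolute constant $C_{1}$ the variable
\[
\tfrac12\log\perm(N_{S,T})+\Delta(S,T)+C_{1}|S|\log L
\]
has positive mean. It vanishes when $S$ is empty, so it is positive for some nonempty pair.
\end{proof}

When $k$ is small, the equations \eqref{eq:stat} force $X$ to have large cut norm. We then look for a block inside a sparse random submatrix, where every choice of rows and columns is safe to delete.

\begin{proposition}\label{prop:B}
There is an absolute constant $c_{0}>0$ such that if $k<\eta m$, then there are sets $S,T$ with $|S|=|T|\ge c_{0}\beta m$ and
\[
\log|\perm(X_{S,T})|+\Delta(S,T)\ge-O(|S|\log L).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:stat} and lemma \ref{lem:min}, $\tr\Lambda^{2L}=\sum a_{i}\ge m/2$. Hence $\|X\|\ge1/2$ and $m>k\ge K\|X\|_{2}^{2}\ge K/4$. In particular $\beta m\ge1$. Put $n=\lceil\beta m\rceil$ and $\rho=n/m$, so that $\beta\le\rho\le2\beta$.

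The rows of $U_{0}\Lambda^{L}$ and $V_{0}\Lambda^{L}$ have squared lengths $a_{i}\le2$ and $a'_{j}\le2$. By Jensen's inequality,
\[
\tr\big((U_{0}\Lambda^{L})^{*}X(V_{0}\Lambda^{L})\big)=\tr\Lambda^{2L+1}\ge m/4.
\]
So lemma \ref{lem:groth} gives numbers $s_{i},t_{j}$ of modulus one with $\sum X_{ij}s_{i}t_{j}\ge m/16$.

Let $I$ and $J$ be independent uniformly random sets of $n$ rows and $n$ columns. By lemma \ref{lem:conc} and $2\rho+\eta\le3\rho$, with probability at least $1-2e^{-L}$ we have
\begin{equation}\label{eq:thin}
\Big\|\sum_{i\in I}U_{i}^{*}U_{i}\Big\|\le3\rho,\qquad\Big\|\sum_{j\in J}V_{j}^{*}V_{j}\Big\|\le3\rho.
\end{equation}
The real part of $\sum_{i\in I,j\in J}X_{ij}s_{i}t_{j}$ has mean at least $\rho n/16$ and never exceeds $2n$. Since $e^{-L}$ is much smaller than $\rho$, we can fix $I,J$ for which \eqref{eq:thin} holds and this real part is at least $\rho n/30$.

Because $X=UV^{*}$, the matrix $Y=X_{I,J}/(3\rho)$ satisfies $\|Y\|\le1$, and we have $\|Y\|_{\infty\to1}\ge n/90$. Lemma \ref{lem:block} with $\theta=1/90$ gives $S\subseteq I$ and $T\subseteq J$ with $|S|=|T|\ge c_{0}n$ and
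\[
\log|\perm(X_{S,T})|\ge|S|\log(3\rho)-O(n)\ge-O(|S|\log L).
\]
Now apply lemma \ref{lem:del} with $x=1_{S^{c}}$ and $y=1_{T^{c}}$. By \eqref{eq:thin} we may take $\epsilon=3\rho\le L^{-7}$. Moreover $\mathcal E\le2Lk\le2\beta m$. Hence $\Delta(S,T)\ge-O(\beta m)\ge-O(|S|)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:dec}]
Start with $A'=A$. Apply whichever of propositions \ref{prop:A} and \ref{prop:B} is available, replace $A'$ by $A'_{S^{c},T^{c}}$, and repeat until the matrix is empty. We undo the scaling by means of \eqref{eq:Delta}. Since $\log K=O(\log L)$, a step of the first kind satisfies
\[
\tfrac12\log\perm(W_{S,T})\ge\Phi(A')-\Phi(A'_{S^{c},T^{c}})-O(|S|\log L),
\]
and a step of the second kind satisfies
\[
\log|\perm(A_{S,T})|\ge\Phi(A')-\Phi(A'_{S^{c},T^{c}})-O(|S|\log L).
\]

Each step of the second kind multiplies the order by at most $1-c_{0}\beta$. So there are $O(L^{9})\le r$ such steps. Their blocks, padded with empty ones, are the pairs $(S_{a},T_{a})$ for $1\le a\le r$. Let $S_{0}$ and $T_{0}$ be the unions of the sets removed in steps of the first kind. Since $W$ is non-negative, $\perm(W_{S_{0},T_{0}})$ is at least the product of the permanents of these blocks of $W$. Adding the inequalities of all steps, we obtain
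\begin{equation}\label{eq:dec}
\perm(W_{S_{0},T_{0}})^{1/2}\prod_{a=1}^{r}|\perm(A_{S_{a},T_{a}})|\ge L^{-O(M)}e^{\Phi(A)}.
\end{equation}
Finally, at the minimizer for $A$ itself we have $\|X\|\le2$ and
\begin{equation}\label{eq:Phi}
\Phi(A)\ge-\sum_{i}u_{i}-\sum_{j}v_{j}.
\end{equation}
So $\rel(A)\le2^{M}e^{\Phi(A)}$ by lemma \ref{lem:rel}(a), and the theorem follows.
\end{proof}

\section{Perturbing the Matrix}

\subsection{The smoothed estimate}

We will bound the second moment of $\perm(\widetilde A)$ from below, and we then need to pass to its typical value. A direct use of the inequality of Carbery and Wright in degree $2M$ would lose a factor $M^{O(M)}$. We avoid this by exposing the variables in groups.

\begin{lemma}\label{lem:anti}
There is an absolute constant $C_{2}$ with the following property. Let $p$ be a nonzero complex polynomial in independent real or complex standard Gaussian variables. Suppose that the variables are divided into $n$ groups, and that $p$ is affine in each group when the others are fixed. Then
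\[
P\big(|p|^{2}\le t\langle|p|^{2}\rangle\big)\le C_{2}^{n}\,t^{1/4}\qquad(t>0).
\]
\end{lemma}

\begin{proof}
Let $Q_{j}$ be the conditional expectation of $|p|^{2}$ given the first $j$ groups. Given the first $j-1$ groups, $Q_{j}$ is a non-negative polynomial of degree at most two in the real coordinates of the $j$th group, and its mean is $Q_{j-1}$. By lemma \ref{lem:CW} and induction, $Q_{j}>0$ almost surely, and the conditional mean of $(Q_{j-1}/Q_{j})^{1/4}$ is at most an absolute constant $C_{2}$. Hence $\langle(Q_{0}/Q_{n})^{1/4}\rangle\le C_{2}^{n}$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
The upper bound is lemma \ref{lem:rel}(a). For the lower bound we compare both sides with $e^{\Phi(A)}$. Put $\tau_{ij}^{2}=\delta^{2}|A_{ij}|^{2}+\sigma^{2}$, so that $\delta^{2}W_{ij}\le\tau_{ij}^{2}\le W_{ij}$.

The polynomial $\perm(\widetilde A)$ has degree at most one in each Gaussian variable. Its second moment is therefore the sum of the squared moduli of its coefficients. Take the partitions in \eqref{eq:dec}. For each bijection $\pi:S_{0}\to T_{0}$, the monomial
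\[
\prod_{i\in S_{0}}\xi_{i\pi(i)}\ \prod_{a=1}^{r}\Big(\prod_{i\in S_{a}}g_{ia}\prod_{j\in T_{a}}h_{ja}\Big)
\]
has the coefficient
\[
(\delta/r)^{M-|S_{0}|}\prod_{i\in S_{0}}\tau_{i\pi(i)}\prod_{a=1}^{r}\perm(A_{S_{a},T_{a}}).
\]
Summing the squared moduli over $\pi$ and using \eqref{eq:dec}, we get
\[
\langle|\perm(\widetilde A)|^{2}\rangle^{1/2}\ge\delta^{M}L^{-O(M)}e^{\Phi(A)}.
\]
For each row $i$, the polynomial is affine in the group of variables $g_{ia},\xi_{ij}$ with that index $i$. For each column $j$, it is affine in the group of variables $h_{ja}$. Lemma \ref{lem:anti} with $n=2M$ now shows that, with probability at least $1-e^{-M}$,
\begin{equation}\label{eq:lower}
|\perm(\widetilde A)|\ge\delta^{M}L^{-O(M)}e^{\Phi(A)}.
\end{equation}

It remains to bound $\rel(\widetilde A)$. Let $(u,v)$ be the minimizer of \eqref{eq:F} for $A$, and write $g_{i}=(g_{ia})_{a}$ and $h_{j}=(h_{ja})_{a}$. Then
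\[
\widetilde A(u,v)=X+\frac{\delta}{r}(X_{ij}\,g_{i}\cdot h_{j})_{ij}+E,
\]
where $E$ has independent centered Gaussian entries of variance at most $N_{ij}/K$. In each row and column these variances sum to at most $2/K$. The tail bound for Gaussian matrix series \cite{T}, applied to the real and imaginary parts, gives $P(\|E\|>2)\le4Me^{-K/4}$. By Chernoff's bound, all the numbers $|g_{i}|^{2}$ and $|h_{j}|^{2}$ are at most $4r$, except with probability at most $2Me^{-r/2}$. Outside these events, \eqref{eq:schur} gives $\|\widetilde A(u,v)\|\le2+8+2=12$. By lemma \ref{lem:rel}(a) and \eqref{eq:Phi},
\[
\rel(\widetilde A)\le12^{M}e^{\Phi(A)}.
\]
We combine this with \eqref{eq:lower}. The three failure probabilities add up to less than $M^{-10}$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:alg}]
Here $L=O(\log M)$, so by theorem \ref{thm:main} it suffices to compute $\rel(\widetilde A)$ within a constant factor. Except with probability $M^{-10}$, every entry satisfies $\sigma M^{-13}\le|\widetilde A_{ij}|\le M$. In that case, rounding the entries to $O(\log M)$ bits changes each by a relative amount at most $M^{-3}$. Comparing with the Frobenius norm, we see that this changes every $\|\widetilde A(u,v)\|$ by a relative amount at most $M^{-2}$. So it changes $\rel(\widetilde A)$ by a bounded factor. Now apply lemma \ref{lem:rel}(c).
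\end{proof}

\subsection{Relationship to the vector program}

\begin{proof}[Proof of theorem \ref{thm:vec}]
The upper bound follows from \eqref{eq:schur} and lemma \ref{lem:rel}(a). For the lower bound, take the partitions of theorem \ref{thm:dec}. We use disjoint sets of coordinates for the vectors of different blocks, so that the permanent factors over the blocks. For $a\ge1$ we assign one and the same coordinate vector to all of $S_{a}$ and $T_{a}$. This block contributes $\perm(A_{S_{a},T_{a}})$.

On the block $(S_{0},T_{0})$, Sinkhorn's scaling theorem gives positive $s_{i},t_{j}$ such that, with $Y_{ij}=s_{i}A_{ij}t_{j}$, the matrix $Q=(|Y_{ij}|^{2})$ is doubly stochastic. Let $x_{i}$ be the complex conjugate of the $i$th row of $Y$, and let $y_{j}$ be the $j$th coordinate vector. Lemma \ref{lem:bethe} gives $\perm(Q)\ge e^{-M}$, and we have $W_{ij}\le2|A_{ij}|^{2}$. So this block contributes
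\[
\frac{\perm(Q)}{s^{S_{0}}t^{T_{0}}}\ \ge\ e^{-M/2}\,\frac{\perm(Q)^{1/2}}{s^{S_{0}}t^{T_{0}}}\ \ge\ (2e)^{-M/2}\perm(W_{S_{0},T_{0}})^{1/2}.
\]
The claim follows from theorem \ref{thm:dec}, after enlarging $C$.
\end{proof}

\subsection{An exponential factor is necessary}

We use four published facts about a positive semidefinite matrix $A$ of order $n$. We abbreviate $A_{S,S}$ to $A_{S}$.
\begin{enumerate}
\item[(i)] If $A$ has positive diagonal, there is a diagonal $D\succeq A$ with $\det D\le5^{n}\perm(A)$ \cite{AGGS}.
\item[(ii)] If $|S|=|T|$, then $|\perm(A_{S,T})|^{2}\le\perm(A_{S})\perm(A_{T})$ \cite{MN}.
\item[(iii)] We have $\perm(A_{S})\perm(A_{S^{c}})\le\perm(A)$ \cite{L}.
\item[(iv)] For every $\epsilon>0$, approximating $\perm(A)$ within a factor $e^{(\gamma-\epsilon)n}$ is NP-hard \cite{ENO}.
\end{enumerate}

\begin{proof}[Proof of theorem \ref{thm:hard}]
Let $A\succeq0$ have large order $M$. If a diagonal entry vanishes then $\perm(A)=0$. Otherwise we scale the rows and columns by powers of two so that $1/4\le A_{ii}\le1$, and then $|A_{ij}|\le1$. We show that the perturbation changes the permanent of such a matrix only slightly on the exponential scale.

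Put $\Xi=\widetilde A-A$. In the expansion
\[
\perm(\widetilde A)=\sum_{|S|=|T|}\perm(\Xi_{S,T})\perm(A_{S^{c},T^{c}}),
\]
different terms involve different monomials, so they are orthogonal. Fix $S,T$ of size $n\ge1$, and choose $D_{S}\succeq A_{S}$ and $D_{T}\succeq A_{T}$ by (i). Writing $A$ as a Gram matrix shows that $Y=D_{S}^{-1/2}A_{S,T}D_{T}^{-1/2}$ has norm at most one. We have
\[
D_{S}^{-1/2}\,\Xi_{S,T}\,D_{T}^{-1/2}=\frac{\delta}{r}(Y_{ij}\,g_{i}\cdot h_{j})_{ij}+E,
\]
where $E$ has independent centered entries. Their variances sum in each row to at most $\delta^{2}+16/M\le2\delta^{2}$, so a subpermanent of $E$ of order $\ell$ has second moment at most $(2\delta^{2})^{\ell}$. By \eqref{eq:schur} and lemma \ref{lem:coef}, a subpermanent of order $\ell$ of the first matrix has modulus at most $(\delta/r)^{\ell}\prod|g_{i}|\prod|h_{j}|$, with the products taken over its rows and columns. Its second moment is therefore at most $\delta^{2\ell}$. The permanent of the sum expands into at most $4^{n}$ orthogonal terms, and hence
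\[
\langle|\perm(\Xi_{S,T})|^{2}\rangle\le(8\delta^{2})^{n}\det D_{S}\det D_{T}\le(200\delta^{2})^{n}\perm(A_{S})\perm(A_{T}).
\]
By (ii) and (iii),
\[
\langle|\perm(\widetilde A)|^{2}\rangle\le\perm(A)^{2}\sum_{n=0}^{M}\binom Mn^{2}(200\delta^{2})^{n}\le\perm(A)^{2}e^{30\delta M}.
\]

Let $R=\log(|\perm(\widetilde A)|/\perm(A))$. Multiplying all the complex Gaussian variables by a common phase preserves their law. Since the logarithm of the modulus of a polynomial is subharmonic, averaging over this phase gives $\langle R\rangle\ge0$. Also
\[
\langle\max(R,0)\rangle\le\tfrac12\log(1+\langle e^{2R}\rangle)\le15\delta M+1.
\]
Hence $\langle|R|\rangle\le30\delta M+2$, and $|R|\le M/10$ with probability at least $9/10$.

Now sample $\widetilde A$ to the precision that the assumed algorithm reads, and run the algorithm. With probability at least $4/5$ its output lies between $e^{-M/5}\perm(A)$ and $e^{M/5}\perm(A)$. Since $2/5<\gamma$, fact (iv) gives $\mathrm{NP}\subseteq\mathrm{BPP}$.
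\end{proof}

\section{Discussion}

The program \eqref{eq:rel} was introduced in \cite{MY} to reduce the variance of an additive estimate. We have shown that after the perturbation \eqref{eq:noise} its value is the size of the permanent itself, up to a factor $(L^{C}/\delta)^{M}$. The scaling estimates for non-negative and for positive semidefinite matrices are thus two cases of one estimate, which holds with a somewhat larger loss for most matrices near any given one.

Several questions remain. First, our proof needs the correlated term in \eqref{eq:noise}. It assigns different Gaussian variables to the $r$ blocks of theorem \ref{thm:dec}, so that their product cannot cancel against other terms. We do not know whether independent noise alone suffices. A positive answer would follow if theorem \ref{thm:dec} held with $r=1$.

Second, a factor $\log\log M$ separates the exponents in corollary \ref{cor:alg} and theorem \ref{thm:hard}. It arises because our parameters $K$, $1/\beta$ and $r$ are powers of $L$. It would be interesting to know whether a simply exponential estimate holds. We have made no attempt to optimize the constants, and the value of $M_{0}$ given by the proof is very large.

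Finally, our estimate concerns the modulus of the permanent. It gives no information about its sign or phase.

\end{document}
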